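\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Var}[1]{\mathsf{Var}(#1)}
\newcommand{\lin}{\mathsf{lin}}
\newcommand{\lintop}{\text{\normalfont\textsf{lin-top}}}

\title{A Short Proof that Linear Orders\\ Need Exponential-Size DNNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of De~Haan's theorem that DNNF
circuits for the linear orders on $n$ candidates, encoded by pairwise
comparisons, have size $2^{\Omega(n)}$. For $n \geq 4$, the proof lists
$2^{\lfloor n/2 \rfloor}$ orders and finds a different arc of the circuit
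for each. A further argument raises the bound to $\Omega(2^n/n^{3.5})$
arcs, which is optimal up to a polynomial factor.
\end{abstract}

\section{Introduction}

This note revisits a question from knowledge compilation that arises in
social choice. Encode a linear order on $n$ candidates with one Boolean
variable for each pair of candidates. How large must a circuit in
\emph{Decomposable Negation Normal Form (DNNF)}~\cite{DM} be if it
accepts exactly these encodings? De~Haan~\cite{DeHaan} proved that the
answer is $2^{\Theta(n)}$. We give a simpler proof of the lower bound.

The bound matters because many judgment aggregation procedures become
efficient when their integrity constraint is a DNNF
circuit~\cite{DeHaanKR}. It shows that encoding preferences by such a
constraint has an exponential cost.

We know of two earlier routes to the bound. De~Haan's proof combines
(1)~the theorem of Bova, Capelli, Mengel and Slivovsky~\cite{BCMS} that
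turns a DNNF circuit into a balanced rectangle cover, (2)~a lemma on
two-colored complete graphs, proved by case analysis and double counting,
and (3)~a count over disjoint triangles, which shows that each rectangle
covers at most a $2^{-n/5200}$ fraction of the orders. The other route is
polyhedral. Results of Maksimenko~\cite{Maksimenko} and of Kaibel and
Weltge~\cite{KW} show that extended formulations of the linear ordering
polytope have size at least $1.5^{\lfloor n/2 \rfloor}$. Up to a
polynomial factor, this carries over to DNNF circuits by a theorem of
Capelli, Del~Pia and Di~Gregorio~\cite[Section~6]{CDD}.

Our proof improves on these in two respects. (A)~It is more elementary.
It consists of a remark about four candidates and a walk down the
circuit. It relies on no outside theorem, and needs no balanced
partitions, counting estimates or preprocessing of the circuit. (B)~It
gives the larger bound $2^{\lfloor n/2 \rfloor}$, for all $n \geq 4$.
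After the proof, we reuse one of its lemmas to determine the optimal size
up to a polynomial factor, and to answer a question from~\cite{DeHaan}
about top-$k$ orders.

Several ideas in the proof come from earlier work. The walk adapts a
method for monotone arithmetic circuits due to Schnorr~\cite{Schnorr} and
to Gashkov and Sergeev~\cite{GS}. It is closest to Jukna's
version~\cite{Jukna}, which charges each monomial to an edge of the
circuit. Maksimenko~\cite{Maksimenko} already used a family of
$2^{\lfloor n/2 \rfloor}$ orders, different from ours, that is indexed by
the orientations of disjoint pairs of candidates. The remark about four
candidates is an instance of the forcing of edge directions in transitive
orientations~\cite{Gallai}.

\section{Preliminaries}

We fix our notation and define the kind of set that the proof uses.

\subsection{Propositional Logic}

Let $f$ be a Boolean function over a finite set $X$ of variables. A
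\emph{model} of $f$ is an assignment $\alpha : X \to \{0,1\}$ that makes
$f$ true. To \emph{flip} a variable in $\alpha$ is to change its value
and keep all other values. For $Z \subseteq X$, assignments $\alpha$ and
$\beta$ have two \emph{$Z$-hybrids}. One follows $\alpha$ on $Z$ and
$\beta$ elsewhere, and the other follows $\beta$ on $Z$ and $\alpha$
elsewhere.

\subsection{Boolean Functions Expressing Linear Orders}

The candidates are the elements of $[n] = \{1,\dotsc,n\}$.

\begin{definition}
The function $\lin_n$ has a variable $x_{i,j}$ for all $i<j$ in $[n]$. It
has one model for each linear order $\prec$ on $[n]$, in which $x_{i,j}$
is true exactly when $i \prec j$.
\end{definition}

We identify each linear order with the corresponding model.

\subsection{DNNF Circuits}

A \emph{DNNF circuit} is a directed acyclic graph with one root. Its
leaves carry literals or the constants $\top$ and $\bot$, and its other
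nodes carry $\wedge$ or $\vee$. We write $\Var{g}$ for the set of
variables at or below a node $g$. Distinct children $h,h'$ of a
$\wedge$-node are required to satisfy
$\Var{h} \cap \Var{h'} = \emptyset$. A circuit over the variables of $f$
\emph{expresses} $f$ if its root is true under exactly the models of $f$.

The \emph{size} of a circuit is its number of arcs. A circuit with $N$
nodes has at most $N^2$ arcs, so a bound of $2^{\Omega(n)}$ holds equally
for the number of nodes.

An assignment $\alpha$ \emph{reaches} a node $g$ if there is a path from
the root to $g$ all of whose nodes, including both ends, are true under
$\alpha$. The following standard fact also underlies the method
of~\cite{BCMS}.

\begin{observation}
\label{obs:exchange}
Let $\alpha$ reach a node $g$ of a DNNF circuit expressing $f$. Then
every assignment $\gamma$ that makes $g$ true and agrees with $\alpha$
outside $\Var{g}$ is a model of $f$. In particular, if two assignments
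reach $g$, then both of their $\Var{g}$-hybrids are models of $f$.
\end{observation}

\begin{proof}
Follow the path for $\alpha$ upwards from $g$. Each $\vee$-node on it is
true under $\gamma$, because its child on the path is. So is each
$\wedge$-node, because its other children are true under $\alpha$ and
contain no variable of $\Var{g}$. Hence the root is true under $\gamma$.
\end{proof}

\subsection{Rigid Sets}

We use a variant of the fooling sets of communication complexity.

\begin{definition}
Let $f$ be a Boolean function over $X$, and designate some variables in
$X$ as \emph{keys}. A set $F$ of models of $f$ is \emph{rigid} (for these
keys) if:
\begin{enumerate}
\item[(R1)] distinct members of $F$ differ on some key;
\item[(R2)] flipping a key in a member of $F$ never gives a model; and
\item[(R3)] for every $Z \subseteq X$, if two members of $F$ differ both
on a key in $Z$ and on a key outside $Z$, then at least one of their
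$Z$-hybrids is not a model.
\end{enumerate}
\end{definition}

\section{The Result}

We prove De~Haan's theorem in the following explicit form.

\begin{theorem}
\label{thm:main}
For $n \geq 4$, every DNNF circuit expressing $\lin_n$ has size at least
$2^{\lfloor n/2 \rfloor}$. Thus any family of DNNF circuits for
$\{\lin_n\}_{n \in \mathbb{N}}$ has size $2^{\Omega(n)}$.
\end{theorem}

The proof consists of one lemma about orders and one about circuits.

\begin{lemma}
\label{lem:orders}
For $n \geq 4$, the function $\lin_n$ has a rigid set of
$2^{\lfloor n/2 \rfloor}$ models.
\end{lemma}

\begin{proof}
Let $m = \lfloor n/2 \rfloor$, and take the keys $x_{i,m+i}$ for
$i \in [m]$. For each $S \subseteq [m]$, form an order from the list
$1,2,\dotsc,n$ by swapping $i$ with $m+i$ for all $i \in S$. The key
$x_{i,m+i}$ is then false exactly when $i \in S$. So we get $2^m$ orders,
and (R1) holds. As $m \geq 2$, some candidate always stands between $i$
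and $m+i$. Flipping their key therefore creates a cycle, which
gives~(R2).

For (R3), let two of these orders, $\alpha$ and $\beta$, differ on the
keys $x_{i,m+i}$ and $x_{j,m+j}$, where $i<j$ and exactly one of the two
keys is in $Z$. Let $a,b,c,d$ be the candidates that $\alpha$ puts in
positions $i,\,j,\,m+i,\,m+j$. Then we have
\[
  a \prec b \prec c \prec d \ \text{ in } \alpha,
  \qquad\qquad
  c \prec d \prec a \prec b \ \text{ in } \beta,
\]
and the two keys compare $a$ with $c$, and $b$ with $d$. Consider the
$Z$-hybrid that takes the comparison $b \prec c$ from $\alpha$. It also
has $a \prec b$ and $c \prec d$, since $\alpha$ and $\beta$ both do. If
it were transitive, it would have both $a \prec c$ and $b \prec d$. But
it takes one of the two keys from $\beta$.
\end{proof}

\begin{lemma}
\label{lem:circuits}
If a Boolean function $f$ has a rigid set $F$ with $|F| \geq 2$, then
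every DNNF circuit expressing $f$ has size at least $|F|$.
\end{lemma}

\begin{proof}
Call a node $g$ \emph{settled} if all members of $F$ that reach $g$ agree
on the keys in $\Var{g}$. Every leaf is settled, as only assignments that
make it true can reach it. A $\wedge$-node whose children are all settled
is settled, as an assignment that reaches it reaches all its children.
The root is unsettled by (R1), as every key occurs in the circuit
by~(R2).

For each $\alpha \in F$, walk down from the root until a settled node is
met. From a $\wedge$-node, move to an unsettled child. From a
$\vee$-node, move to a child that is true under $\alpha$. All visited
nodes are true under $\alpha$, and the last arc $(g,h)$ leads from an
unsettled $\vee$-node $g$ to a settled node $h$. Every key in $\Var{g}$
is also in $\Var{h}$. Otherwise, flipping it in $\alpha$ would leave $h$,
and hence $g$, true. By Observation~\ref{obs:exchange} this would give a
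model, contrary to~(R2).

Suppose that the walks of $\alpha,\beta \in F$ end with the same arc
$(g,h)$. Since $h$ is settled, $\alpha$ and $\beta$ agree on the keys in
$\Var{g}$. Since $g$ is unsettled, some $\gamma \in F$ reaches $g$ and
differs from both on one of these keys. By
Observation~\ref{obs:exchange} and (R3), $\gamma$ agrees with both
$\alpha$ and $\beta$ on every key outside $\Var{g}$. So $\alpha$ and
$\beta$ agree on all keys, and $\alpha = \beta$ by (R1). The walks
therefore end with $|F|$ different arcs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:circuits} to the set given by
Lemma~\ref{lem:orders}.
\end{proof}

The rest of this note is not needed for Theorem~\ref{thm:main}. The
construction in~\cite[Proposition~6]{DeHaan}, credited there to Stefan
Mengel, expresses $\lin_n$ with $O(n^2 2^n)$ arcs. A different choice of
keys shows that this is nearly optimal.

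\begin{proposition}
\label{prop:tight}
Every DNNF circuit expressing $\lin_n$ has size $\Omega(2^n/n^{3.5})$.
\end{proposition}

\begin{proof}
Let $n \geq 3$ and $k = \lfloor n/2 \rfloor$, and take the keys
$y_i = x_{i,n}$ for $i \in [n-1]$. Let $f$ be the function whose models
are the linear orders with exactly $k$ true keys. For each $k$-element
set $S \subseteq [n-1]$, let $\alpha_S$ list $S$ in increasing order,
then $n$, and then the other candidates in increasing order. Its true
keys are the $y_i$ with $i \in S$, so these models satisfy (R1). We
derive (R2) and (R3) from two facts.
\begin{enumerate}
\item[(i)] Flipping a key in $\alpha_S$, or forming a hybrid of
$\alpha_S$ and $\alpha_T$, gives a model only if the result has exactly
$k$ true keys.
\item[(ii)] If $p<q$ are in $S \setminus T$, then no hybrid of $\alpha_S$
and $\alpha_T$ with $y_q$ true and $y_p$ false is a model.
\end{enumerate}
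Fact (i) holds by the definition of $f$. Fact (ii) holds because both
orders have $p \prec q$, so that such a hybrid contains the cycle
$p \prec q \prec n \prec p$.

Fact (i) gives (R2). For (R3), suppose that both $Z$-hybrids of
$\alpha_S$ and $\alpha_T$ are models. By~(ii), the keys indexed by
$S \setminus T$ lie all inside $Z$ or all outside $Z$, and likewise for
$T \setminus S$. If the two groups were nonempty and on opposite sides,
one hybrid would have $|S \cup T| > k$ true keys, contrary to~(i). So
(R3) holds. By Lemma~\ref{lem:circuits}, DNNF circuits for $f$ have size
at least $\binom{n-1}{k} = \Omega(2^n/\sqrt{n})$.

It remains to turn a DNNF circuit of size $s$ for $\lin_n$ into one of
size $O(n^3 s)$ for $f$. This construction is standard
(cf.~\cite{CDD,DM}). For each child $h$ of a $\vee$-node $g$, redirect
the arc $(g,h)$ to a new node that conjoins $h$ with $y \vee \neg y$ for
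all keys $y \in \Var{g} \setminus \Var{h}$. Then make all $\wedge$-nodes
binary. The result is an equivalent DNNF circuit of size $O(ns)$.

Now, for each node $g$ and each $0 \leq j \leq k$, build a node $g_j$
stating that $g$ is true and that exactly $j$ keys in $\Var{g}$ are true.
If $g$ is a leaf, then $g_j$ is $g$ or $\bot$. If $g$ is a $\vee$-node,
then $g_j$ is the disjunction of $h_j$ over its children $h$. If
$g = h \wedge h'$, then
$g_j = \bigvee_{i=0}^{j} (h_i \wedge h'_{j-i})$. Since
$\Var{g_j} \subseteq \Var{g}$, conjuncts still share no variables. Every
key occurs below the root $r$, because $\lin_n$ depends on it. So $r_k$
is the root of a DNNF circuit of size $O(n^3 s)$ that expresses $f$.
\end{proof}

\section{Conclusion \& Future Research}

We proved the exponential lower bound for linear orders by assigning
different arcs to the members of an explicit set of orders. The optimal
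size lies between $\Omega(2^n/n^{3.5})$ and $O(n^2 2^n)$, and closing
this polynomial gap is left for future work.

De~Haan~\cite{DeHaan} asked whether the following functions, which
describe top-$k$ orders, have DNNF circuits of size
$t(k) \cdot n^{o(k)}$ for some computable function $t$.

\begin{definition}
For $k<n$, the function $\lintop_{n,k}$ has a variable $x_{i,j}$ for all
$i,j \in [n]$. It has one model for each $k$-element set
$K \subseteq [n]$ and each linear order $\prec$ on $K$. In this model,
$x_{i,j}$ is true exactly when $i \in K$ and either $j \notin K$ or
$i \prec j$.
\end{definition}

The answer is no, since the next bound is $\Omega(n^k)$ for every fixed
$k \geq 1$.

\begin{proposition}
For $1 \leq k \leq n-2$, every DNNF circuit expressing $\lintop_{n,k}$
has size at least $\binom{n-1}{k}$.
\end{proposition}

\begin{proof}
Take the keys $y_i = x_{i,n}$ for $i \in [n-1]$. For each $k$-element set
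$S \subseteq [n-1]$, let $\alpha_S$ be the model given by $K = S$ in
increasing order. Its true keys are the $y_i$ with $i \in S$. It suffices
to check facts (i) and (ii) from the proof of
Proposition~\ref{prop:tight}. Rigidity then follows as it did there, and
Lemma~\ref{lem:circuits} gives the bound.

All assignments mentioned in (i) and (ii) make $x_{n,j}$ false for every
$j$. A model with this property has $n \notin K$, because $K \neq [n]$.
Its true keys are therefore the $y_i$ with $i \in K$, which proves~(i).
For (ii), the variable $x_{q,p}$ is false in both $\alpha_S$ and
$\alpha_T$, and so in their hybrids. But a hybrid that is a model with
$y_q$ true and $y_p$ false would have $q \in K$ and $p \notin K$, and
would thus make $x_{q,p}$ true.
\end{proof}

\end{document}
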